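\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\nh}{\nu^{\mathrm h}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\At}{At}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\title{Inference from a Noisy Hypergraph Projection\\ beyond the Reconstruction Threshold}
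\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random $d$-uniform hypergraph of average degree $n^{\delta+o(1)}$ carries a latent signal, such as a partition into communities. We observe only a noisy graph projection: each hyperedge shows each of its pairs with probability $p=n^{-1+\alpha+o(1)}$, and spurious edges appear at rate $q=n^{-1+\beta+o(1)}$. For every constant $d$ and generic $(\alpha,\beta,\delta)$, we prove that this graph has the same mutual information with the signal, to leading order, as an explicit Gaussian channel. This holds for every prior on small signals that preserve expected degrees. All the information is carried by the copies of a few \emph{leading motifs}, which may be edges, $d$-cliques or other subgraphs. We deduce the limiting mutual information and the sharp weak recovery threshold for two-community hypergraph block models observed through a noisy projection. A semidefinite program on motif counts attains the corresponding Kesten--Stigum bound. In particular, there is a regime in which almost every observed clique is spurious, the edge probabilities carry too little information, and yet the cliques reveal the communities.
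\end{abstract}

\section{Introduction}

Group interactions are often recorded only as pairs. The resulting graph omits some pairs that did interact and includes others that did not. Bresler, Guo and Polyanskiy \cite{BGP24} studied when a random $d$-uniform hypergraph of average degree $n^{\delta}$ can be recovered from its noiseless projection, and the partial recovery threshold was shown in \cite{BGPY25} to be $\delta=\frac{d-1}{d+1}$; see \cite{MG26} for non-uniform hypergraphs. Gong, Li and Xu \cite{GLX25} added two-sided noise. They found a large range of parameters in which the hypergraph can be detected but no positive fraction of it can be reconstructed.

The motivation for this line of work is community detection. For that purpose the hyperedges matter only as evidence about latent labels. When they can be reconstructed, one can run any method for the hypergraph stochastic block model (HSBM). When they cannot, the reconstruction thresholds say nothing about the labels. We therefore ask how much information about the latent structure survives a noisy projection, and which features of the graph carry it.

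For a directly observed hypergraph, weak recovery has been studied in \cite{ACKZ15,SZ22,GP23,FSZ26}. Exact recovery from noiseless pair counts at logarithmic degree is treated in \cite{GJ23,BGP24}. Clustering by motif counts was proposed in \cite{BGL16}. The closest work to ours is that of Paul, Milenkovic and Chen \cite{PMC23}, who superimpose a triangle block model and an edge block model, following \cite{BJR11,CJ16}. They bound the error of spectral clustering under growth conditions meant to keep accidental triangles from dominating. Sharp results beyond the reconstruction threshold face a different difficulty: the likelihood is a sum over exponentially many decompositions of the graph, and none of them is close to the true one in a recognizable way.

In this work we show that the noisy projection is equivalent to a Gaussian channel, and we compute that channel. Here is the simplest consequence. Let $d=3$, $p=1$ and $0<\delta<\frac14$. Given labels $x\in\{\pm1\}^n$, let the triple $ijl$ be a hyperedge at rate $s(1+\vartheta(x_ix_j+x_jx_l+x_ix_l))$, where $s=n^{-2+\delta}$ and $0<|\vartheta|\le\frac16$ is fixed. Then weak recovery from the noisy projection has a sharp threshold at
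\begin{equation}\label{eq-example}
q^3=(ns\vartheta)^2 ,
\end{equation}
and this threshold is attained in polynomial time. At this noise level only a fraction $n^{-\delta+o(1)}$ of the observed triangles are hyperedges. A graph with the same edge probabilities but independent edges would carry only $o(n)$ information about $x$.

Gaussian equivalence is well known for conditionally independent observations \cite{DAM17,KXZ16}; see \cite{ZR26} for directly observed hypergraphs. In our setting the edges are dependent, and often the dependence carries nearly all the information. The main new step is the converse, which shows that no function of the graph improves on the leading motif counts. We use the normal approximation method of \cite{BKR89}, the entropy approach to Poisson approximation of \cite{Wu00,KHJ05}, and the analyses of Gaussian models in \cite{CMX22,MS16}. The idea that a few planted cliques can be absorbed by an Erd\H{o}s--R\'enyi graph appears in \cite{BBN20}.

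\section{Model definition and main results}

Fix $d\ge3$, put $k=\binom d2$, and let $\operatorname U$ be the family of $d$-subsets of $[n]$. We write $x\lesssim y$ for $x=O(y)$, $x\asymp y$ for $x=\Theta(y)$, and $x\prec y$ if $x\le n^{-c}y$ for some constant $c>0$ and all large $n$.

\begin{defn}\label{def-model}
Let $s=n^{-(d-1)+\delta+o(1)}$, $p=n^{-1+\alpha+o(1)}\le1$ and $q=n^{-1+\beta+o(1)}$, where $0<\delta<1$, $0\le\alpha\le1$ and $0\le\beta<1$. Given a signal $\theta\in[-1,1]^{\operatorname U}$, make the following choices independently.
\begin{itemize}
\item The hypergraph $\mathcal H$ contains $\Poi(s(1+\theta_\Psi))$ copies of each $\Psi\in\operatorname U$.
\item Each hyperedge keeps each of its $k$ pairs with probability $p$. The set of kept pairs is its \emph{trace}.
\item Each pair receives $\Poi(q)$ noise edges, which we also count as one-edge traces.
\end{itemize}
The observation $A$ is the simple graph formed by the union of all traces. Its law is $\Pb_\theta$.
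\end{defn}

For $\theta=0$ this is the model of \cite{GLX25} with Poisson counts and one change of convention. A pair lying in several hyperedges gets one chance to appear for each of them, rather than one in total. The two conventions agree when $p=1$. Put
\[
m=s\tbinom nd,\qquad \rho=s\tbinom{n-2}{d-2},\qquad r=q+p\rho,\qquad \delta_*=\tfrac{d-1}{d+1},\qquad \beta_*=\tfrac{d-2}{d}+\tfrac{2\delta}{d(d-1)} .
\]
Note that $r\prec1$. For $\alpha=1$ we use the three regions of \cite[Figure~1]{GLX25}:
\[
\mathrm{I}:\ \delta<\delta_*,\ \beta<\beta_*;\qquad \mathrm{II}:\ \delta<\delta_*,\ \beta_*<\beta<\delta_*;\qquad \mathrm{III}:\ \max\{\beta,\delta\}>\delta_* .
\]
In \cite{GLX25}, partial reconstruction is possible in Region I with $p=\Theta(1)$, and fails in Regions II and III and whenever $p=o(1)$. We do not use these results in our proofs. The following is an informal summary of ours.

\begin{thm}\label{thm-informal}
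Under Assumption~\ref{assum} below:
\begin{enumerate}
\item[(1)] (Gaussian equivalence) For every prior on $\theta$, the graph $A$ is as informative as independent Gaussian observations of $\theta$ indexed by the leading motifs.
\item[(2)] (Loss of signal) The projection multiplies the Kesten--Stigum ratio $\mathsf{SNR}$ of the hypergraph by an explicit factor $\eta_2$. When $\alpha=1$,
\[
\eta_2\in[p^k-o(1),1]\ \text{ in I},\qquad \eta_2\sim\frac{p^{2k}s}{q^k}\ \text{ in II},\qquad \eta_2\sim\frac{p^2\rho}{q+p\rho}\ \text{ in III}.
\]
The leading motifs are the $d$-cliques in Region II and the edges in Region III.
\item[(3)] (Community detection) In the symmetric two-community HSBM, weak recovery from $A$ has an explicit sharp threshold. It is achievable in polynomial time when $\eta_2\mathsf{SNR}>1$. This condition is also the information-theoretic threshold if the leading motifs have at most four vertices.
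\end{enumerate}
\end{thm}

\subsection{The equivalent Gaussian channel}

A \emph{motif} is a nonempty set $F$ of pairs in $[n]$ whose vertex set $V(F)$ has size $v(F)\le d$. We write $|F|$ for its number of edges, and put
\[
\sigma_F=sp^{|F|}\tbinom{n-v(F)}{d-v(F)},\qquad \kappa_F=\sigma_F+q\one_{\{|F|=1\}} .
\]
We set $\kappa_S=0$ if the edge set $S$ spans more than $d$ vertices. For a partition $\pi$ of an edge set $S$, let $\kappa(\pi)=\prod_{G\in\pi}\kappa_G$, and let $\mu_S=\sum_\pi\kappa(\pi)$, with $\mu_\emptyset=1$. For a motif $F$ define
\[
\phi_F=\mu_F-\sigma_F,\qquad w_F=\sigma_F/\mu_F,\qquad J_F=mp^{|F|}w_F,\qquad J=\max_FJ_F .
\]
Thus $\sigma_F$ is the rate at which a single hyperedge produces $F$, and $\phi_F$ is the rate at which $F$ arises by accident. The ratio $w_F$ is the fraction of copies that are genuine. We write $w_e$ for its value on a single edge.

\begin{defn}\label{def-leading}
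A motif is a \emph{large atom} if $|F|\ge2$ and $\phi_F\prec\sigma_F$. An \emph{atom} is a large atom or a single edge. A motif is \emph{leading} if $J_F=Jn^{o(1)}$. Let $\cL$ be the set of leading motifs, and let $\Max(G)$ be the set of inclusion-maximal leading subgraphs of $G$. For $F\in\cL$, let $\tau_F$ be the expected number under $\Pb_0$ of hyperedges whose trace $G$ has $F\in\Max(G)$. Put
\[
\lambda_F=\frac{\tau_F^2}{\tau_F+\phi_F},\qquad \Lambda=\sum_{F\in\cL}\lambda_F,\qquad w=\max_{F\in\cL}w_F .
\]
\end{defn}

For $a\in\mathbb R^{\operatorname U}$ and $V\subset[n]$ with $|V|\le d$, let $a_V$ be the average of $a_\Psi$ over $\Psi\supset V$, and let $a_F=a_{V(F)}$. With independent standard normal variables $Z_F$, the Gaussian channel is
\begin{equation}\label{eq-Y}
Y_F=\sqrt{\lambda_F}\,\theta_F+Z_F,\qquad F\in\cL .
\end{equation}
We write $\langle a,b\rangle=\sum_{F\in\cL}\lambda_Fa_Fb_F$ for its kernel, and $\mathsf Z_a=\sum_{F\in\cL}\sqrt{\lambda_F}a_FZ_F$.

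\begin{assum}\label{assum}
\begin{enumerate}
\item[(A1)] Every motif with $|F|\ge2$ satisfies $\phi_F\prec\sigma_F$ or $\sigma_F\prec\phi_F$. If $\alpha<1$, all leading motifs have the same number of edges. If $\alpha=1$, then $(\beta,\delta)$ lies in Region I, II or III.
\item[(A2)] Either $p\le1-\Omega(1)$, or $p=1$ and $\delta<\max\{\beta,\delta_*\}$.
\item[(A3)] The signal lies in $\mathcal T=\{a:\|a\|_\infty\le\epsilon,\ \max_i|a_{\{i\}}|\le\iota\epsilon\}$, where $\iota=o(1)$, $\epsilon\le\frac12$ and $\epsilon w\prec1$.
\end{enumerate}
\end{assum}

Condition (A1) fails only on finitely many planes in $(\alpha,\beta,\delta)$, and on finitely many lines when $\alpha=1$. Indeed, all exponents are piecewise affine. Multiplying $s$ and $q$ by $n^t$, $t>0$, multiplies $\phi_F/\sigma_F$ by at least $n^t$ when $|F|\ge2$, and multiplying $p$ and $q$ by $n^{-t}$ multiplies $J_F$ by $n^{-t|F|}$. Condition (A3) contains the usual requirement that expected degrees do not reveal the signal. It allows constant $\epsilon$ when $w\prec1$, as in Region II.

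\begin{thm}\label{thm-main}
Under Assumption~\ref{assum}, uniformly over all finitely supported priors on $\mathcal T$,
\[
I(\theta;A)=I(\theta;Y)+o(\epsilon^2\Lambda).
\]
The same holds if the edge multiplicities are observed as well.
\end{thm}

The scale $\epsilon^2\Lambda$ is the largest possible total signal energy in \eqref{eq-Y}. By uniformity in the prior, the theorem also holds conditionally on any side information about $\theta$. To measure the loss of signal, define
\begin{equation}\label{eq-eta}
\eta_j=\frac{1}{m\binom dj}\sum_{F\in\cL}\lambda_F\binom{v(F)}j,\qquad 2\le j\le d .
\end{equation}
The formulas in Item (2) of Theorem~\ref{thm-informal} follow from \eqref{eq-eta} and Lemma~\ref{lem-structure}. In Region II all the $\eta_j$ are equal. For $\alpha<1$ the leading motif need not be a clique. For example, let $d=4$ and $(\alpha,\beta,\delta)=(0.99,0.42,0.2)$. The exponents of $J_F$ for an edge, a triangle, $K_4$ minus an edge, and $K_4$ are $0.96$, $1.08$, $1.15$ and $1.14$, and all others are smaller.

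We do not treat the boundary exponents excluded by (A1), or the nearly noiseless cases excluded by (A2). For signals that the leading motifs do not see, the theorem gives only $I(\theta;A)=o(\epsilon^2\Lambda)$.

By Lemma~\ref{lem-structure}, either all leading motifs are atoms (the \emph{visible case}) or none is (the \emph{buried case}). Theorem~\ref{thm-main} follows from the next three propositions, all under Assumption~\ref{assum}.

\begin{proposition}\label{prop-lower}
There are statistics $\ell_a(A)$, linear in $a\in\mathbb R^{\operatorname U}$ and computable in polynomial time, with the following property. For each constant $K$, uniformly over $\theta\in\mathcal T$, finite families $\mathcal A\subset K\mathcal T$ and real numbers $(b_a)$,
\begin{align}
\E_\theta\ell_a&=\langle a,\theta\rangle+o(\epsilon^2\Lambda)\qquad(a\in\mathcal A),\label{eq-mean}\\
\E_\theta\log\sum_{a\in\mathcal A}e^{b_a+\ell_a-\E_\theta\ell_a}&=\E\log\sum_{a\in\mathcal A}e^{b_a+\mathsf Z_a}+o(\epsilon^2\Lambda).\label{eq-softmax}
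\end{align}
Consequently $I(\theta;A)\ge I(\theta;Y)-o(\epsilon^2\Lambda)$.
\end{proposition}

\begin{proposition}\label{prop-buried}
In the buried case, $I(\theta;A)\le I(\theta;Y)+o(\epsilon^2\Lambda)$, even with multiplicities.
\end{proposition}

\begin{proposition}\label{prop-visible}
In the visible case, $I(\theta;A)\le I(\theta;Y)+o(\epsilon^2\Lambda)$, even with multiplicities.
\end{proposition}

The proofs are in Sections~\ref{sec-lower}--\ref{sec-visible}. Both upper bounds split the Poisson process of traces into a part that is revealed and a part that stays hidden. In the buried case we reveal the background that does not depend on $\theta$, and the remaining likelihood is a dilute hard-core partition function. In the visible case we choose the revealed part to carry exactly the information in $Y$, and show that the hidden part carries a negligible amount.

\subsection{The community detection threshold}

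Let $x$ be uniform on $\{\pm1\}^n$, and let
\begin{equation}\label{eq-block}
\theta_\Psi(x)=\sum_{V\subset\Psi,\,|V|\ge2}\vartheta_{|V|}\prod_{i\in V}x_i,\qquad \epsilon=\sum_{j=2}^d\tbinom dj|\vartheta_j| .
\end{equation}
This is the general HSBM with two equally likely communities and equal expected degrees. The \emph{symmetric} HSBM has rate $s_{\rm in}$ on monochromatic $d$-sets and $s_{\rm out}$ on the others. It corresponds to $s=s_{\rm out}+2^{1-d}(s_{\rm in}-s_{\rm out})$, with $\vartheta_j=2^{1-d}(s_{\rm in}-s_{\rm out})/s$ for even $j$ and $\vartheta_j=0$ for odd $j$. The Kesten--Stigum ratio of the hypergraph is $\mathsf{SNR}=d(d-1)m\vartheta_2^2/n$.

\begin{defn}
Let $\mathsf R(x,y)=\frac1n\sum_ix_iy_i$. A possibly randomized estimator $\widehat x(A)\in\{\pm1\}^n$ achieves \emph{weak recovery} if $\liminf_n\E[\mathsf R(\widehat x,x)^2]>0$.
\end{defn}

For a standard normal $Z$, put $\psi(\gamma)=\E\log\cosh(\gamma+\sqrt\gamma Z)-\gamma/2$ and $\psi^*(t)=\sup_{\gamma\ge0}\{\gamma t-2\psi(\gamma)\}$.

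\begin{thm}\label{thm-community}
Assume (A1), (A2), $\epsilon\le\frac12$, $\epsilon w\prec1$ and $\epsilon^2\Lambda=O(n)$. Suppose that
\[
\frac mn\sum_{j=2}^d\tbinom dj\eta_j\vartheta_j^2\,t^j\longrightarrow\xi(t),\qquad\text{and put}\qquad\Upsilon=\sup_{0<t\le1}\frac{\xi(t)}{\psi^*(t)} .
\]
In particular $\xi''(0)=\lim\eta_2\mathsf{SNR}$.
\begin{enumerate}
\item[(1)] $\frac1nI(x;A)\to\frac12\xi(1)-\frac12\sup_{0\le t\le1}\{\xi(t)-\psi^*(t)\}$.
\item[(2)] Weak recovery is possible if $\Upsilon>1$ and impossible if $\Upsilon<1$.
\item[(3)] Weak recovery is possible in polynomial time if $\xi''(0)>1$.
\item[(4)] Consider the symmetric HSBM with $\xi\ne0$. If all leading motifs have at most four vertices, then $\Upsilon=\xi''(0)$. If they all have at least seven, then $\Upsilon>\xi''(0)$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec-community}. In the example of the introduction, the threshold lies in Region II and $\eta_2\mathsf{SNR}\sim(ns\vartheta)^2/q^3$. Since the statistician can always add noise, \eqref{eq-example} is the threshold over the whole range of $q$.

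\section{Preliminaries on motifs}

Assumption~\ref{assum} is in force from now on. For a motif $G$ let $\nh_G=(1-p)^{k-|G|}\sigma_G$ and $\nu_G=\nh_G+q\one_{\{|G|=1\}}$. Let $\Xi_G$ be the number of traces equal to $G$. Under $\Pb_\theta$ these are independent Poisson variables with means $\nu_G+\nh_G\theta_G$. By summing over the possible traces of each $d$-set, we get
\begin{equation}\label{eq-sums}
\sum_{G\supset F}\nu_G=\kappa_F,\quad \sum_{G\supsetneq F}\nu_G\le kp\sigma_F,\quad \sum_{G\supset F}\nh_Ga_G=\sigma_Fa_F,\quad \sum_{G:F\in\Max(G)}\nh_Ga_G=\tau_Fa_F .
\end{equation}
Also $\sigma_F\asymp mp^{|F|}n^{-v(F)}$. Hence the sum of $\sigma_Fw_F$ over one isomorphism class is $\asymp J_F$. Finally, $\mu_{S\cup S'}\ge\mu_S\mu_{S'}$ for disjoint edge sets $S,S'$.

\begin{lemma}\label{lem-structure}
\begin{enumerate}
\item[(a)] The maximal atoms contained in a motif $G$ form a partition $\At(G)$. Every other partition $\pi$ of $G$ has $\kappa(\pi)\prec\kappa(\At(G))$. If $\alpha=1$, two members of $\At(G)$ share at most one vertex.
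\item[(b)] Let $\alpha=1$. In Region I, $\cL$ consists of all large atoms, which include the $d$-cliques, and possibly all edges. In Regions II and III there are no large atoms, and $\cL$ consists of the $d$-cliques and of the edges, respectively.
\item[(c)] Either all leading motifs are atoms or none is. Each leading subgraph of a motif $G$ lies in exactly one member of $\Max(G)$. Moreover $\Lambda\asymp J$.
\item[(d)] Call a motif \emph{plain} if it contains no large atom. In the buried case, leading motifs are plain and have $\tau_F=\sigma_F\sim\nh_F$. Plain motifs have $w_F\prec1$ and $\mu_F\sim q^{|F|}$. Large atoms have $mp^{|F|}\prec J$. Finally,
\begin{equation}\label{eq-P}
pJ_R\prec J\quad\text{for every motif $R$ that is not a $d$-clique.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a partition $\pi$ for which $\kappa(\pi)$ has the largest exponent. Its blocks are atoms, since by (A1) splitting any other block would raise the exponent. Suppose that an atom $F\subset G$ meets the blocks $G_1,\dots,G_t$, with $t\ge2$. Put $F_i=F\cap G_i$ and $G'=\bigcup_iG_i$. Then $v(G')-v(F)\le\sum_i(v(G_i)-v(F_i))$, so
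\[
\frac{\sigma_{G'}}{\sigma_F}\gtrsim\prod_i\frac{\sigma_{G_i}}{\sigma_{F_i}}\ge\prod_i\frac{\kappa_{G_i}}{\kappa_{F_i}} .
\]
Since $\prod_i\kappa_{F_i}\le\phi_F\prec\sigma_F$, merging the $G_i$ raises the exponent, a contradiction. So every atom lies in one block, and $\pi$ is the set of maximal atoms.

Now let $\alpha=1$ and suppose that two blocks $F,F'$ share two vertices. One of them, say $F$, is large. Then $\sigma_{F\cup F'}/\kappa_F\ge n^{2-v(F')-o(1)}$, whereas $\kappa_{F'}\lesssim rn^{2-v(F')}$. Merging them again raises the exponent.

(b) Put $\varrho=\max\{\beta,\delta\}$ and $f(v)=v-(1-\varrho)\binom v2$, so that $n^vr^{\binom v2}=n^{f(v)+o(1)}$. The function $f$ is strictly concave and $f(2)\ge1+\delta$. The sign of $f(d)-(1+\delta)$ is that of $\varrho-\beta_*$, which is negative in I and positive in II and III. The sign of $f(d)-f(2)$ is that of $\varrho-\delta_*$.

In II and III, concavity gives $\sigma_F\prec r^{|F|}$ whenever $|F|\ge2$. So there are no large atoms, and $J_F=m^2n^{-v(F)+o(1)}r^{-|F|}$. By concavity its exponent is largest only at the $d$-cliques in II, and only at the edges in III.

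In I we have $r^k\prec\sigma_{K_d}$, so $\At(K_d)$ contains a large atom. Large atoms are connected, because $\sigma_{F_1}\sigma_{F_2}\asymp m\sigma_{F_1\cup F_2}$ for vertex-disjoint parts $F_1,F_2$ of a motif. By symmetry, any two adjacent edges of $K_d$ lie in a common atom. By (a), $K_d$ is an atom. All large atoms have $J_F=mn^{o(1)}$, and all non-atoms have $J_F\prec m$.

(c) If $\alpha<1$, the leading motifs have the same size and hence the same exponent of $w_F$. By (A1) they are all atoms or all non-atoms. For $\alpha=1$ use (b). Outside Region I no leading motif contains another, so the second claim is trivial, $\tau_F=\sigma_F$ and $\lambda_F=\sigma_Fw_F$. In Region I we have $\Max(G)=\At(G)\cap\cL$, and the second claim follows from (a). There, $(1-p)^k\sigma_F\le\tau_F\le\sigma_F$ gives $\Lambda\asymp J$ if $p\le1-\Omega(1)$, while $\Lambda\sim m\sim J$ if $p=1$.

(d) No atom is leading. For edges this gives $mpw_e\prec J\le mp$, so $w_e\prec1$ and $r\sim q$. For large atoms it gives $mp^{|F|}\sim J_F\prec J$, so no leading motif contains one. The claims about plain motifs follow from (A1) and (a). Finally, either $\alpha<1$ or we are in Region II. In both cases \eqref{eq-P} holds, and $\nh_F\sim\sigma_F$ on $\cL$.
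\end{proof}

By (c) we may use $J$ in place of $\Lambda$ in all error terms. We next bound the overlaps between motifs. Let $\chi_{F,F'}$ be the sum of $\kappa(\pi)$ over partitions $\pi$ of $F\cup F'$ in which some block meets both $F$ and $F'$. Here and below, two edge sets \emph{meet} if they share an edge. For a family $\cF$ of motifs closed under isomorphism, put
\[
\omega(\cF)=\max\{p^{|F\setminus R|}w_R:\ F\in\cF,\ \emptyset\ne R\subset F\}.
\]

\begin{lemma}\label{lem-overlap}
\begin{enumerate}
\item[(a)] $\sum_{F,F'}w_Fw_{F'}\chi_{F,F'}\lesssim J$.
\item[(b)] $\sum_{F,F'\text{ atoms}}w_Fw_{F'}(\chi_{F,F'}-\kappa_{F\cup F'})\prec J$.
\item[(c)] In the buried case, $\sum_{F\ne F'\text{ plain}}w_Fw_{F'}\chi_{F,F'}\prec J$.
\item[(d)] $\sum_Fw_F\sum_{\emptyset\ne R\subsetneq F}\sigma_R\mu_{F\setminus R}\prec J$, where $F$ ranges over atoms, or over all motifs in the buried case.
\item[(e)] If $e\in S$ and $|S|=O(1)$, then $\sum_{F\in\cF:\,e\in F}w_F\mu_{S\cup F}\lesssim\omega(\cF)\mu_S$.
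\end{enumerate}
\end{lemma}

\begin{proof}
Fix a bounded edge set $S$ and a partition $\pi_0$ of it. Consider a motif $F'$ and a partition $\pi$ of $S\cup F'$ which induces $\pi_0$ on $S$ and has a block meeting both $S$ and $F'$. Let $R$ be the set of edges of $F'$ that lie in blocks meeting $S$. Then $R\ne\emptyset$ and $R\supset F'\cap S$. Fix the isomorphism type of $(F',R)$ and the value of $|R\setminus S|$. We claim that, summing over all such pairs,
\begin{equation}\label{eq-ext}
\sum_{F',\pi}w_{F'}\kappa(\pi)\lesssim\kappa(\pi_0)\,p^{|F'\setminus S|}w_R ,
\end{equation}
with an extra factor $w_e$ for the terms in which a one-edge block of $\pi_0$ is enlarged.

First choose the blocks of $\pi$ that meet $S$. The total $\kappa$-weight of all ways to add $i\ge1$ edges to a block $G_0$ is $O(p^i\sigma_{G_0})$. Here $\sigma_{G_0}=\kappa_{G_0}$ if $|G_0|\ge2$, and $\sigma_{G_0}=w_e\kappa_{G_0}$ otherwise. So these blocks contribute $O(\kappa(\pi_0)p^{|R\setminus S|})$, with the stated extra factor, and they leave $O(1)$ choices for $R$. There are then $O(n^{v(F')-v(R)})$ choices of $F'$. The remaining blocks partition $F'\setminus R$ and contribute $\mu_{F'\setminus R}\le\mu_{F'}/\mu_R$. Since $n^{v(F')-v(R)}\sigma_{F'}/\mu_R\asymp p^{|F'\setminus R|}w_R$, we obtain \eqref{eq-ext}. Summing over $\pi_0$ gives (e).

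Now take $S=F$, multiply by $w_F$, and sum over $(F,\pi_0)$ of one isomorphism type. The result is
\begin{equation}\label{eq-ext2}
\lesssim\frac{\kappa(\pi_0)}{\mu_F}\,p^{|F\cup F'|-|R|}J_R\le J .
\end{equation}
There are $O(1)$ types, so (a) follows. In (b), $\pi$ has at least two blocks and one of them meets both motifs, so $\pi$ splits $F$ or $F'$. By symmetry we may assume that it splits $F$, and then $\kappa(\pi_0)\prec\mu_F$. In (c), the contribution is $\prec J$ unless $\pi_0$ consists of single edges and none is enlarged. In that case $R=F\cap F'$ is a proper subset of $F$ or $F'$, and \eqref{eq-ext2} is at most $pJ_R\prec J$.

For (d), if $F$ is an atom then $\sigma_R\mu_{F\setminus R}\le\phi_F\prec\sigma_F$. In general $\sigma_R\mu_{F\setminus R}\le w_R\mu_F$, so each type contributes $O(mp^{|F|}w_R)=O(pJ_R)$, and \eqref{eq-P} applies.
\end{proof}

The next lemma is a normal approximation for motif counts. Its proof follows the decomposition method of \cite{BKR89}.

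\begin{lemma}\label{lem-normal}
Let $(\Xi_G)$ be independent Poisson variables with $0\le\E\Xi_G-q\one_{\{|G|=1\}}\le2\nh_G$. Put $B_e=\sum_{G\ni e}\Xi_G$ and $B^F=\prod_{e\in F}B_e$. Suppose that $\epsilon\,\omega(\cF)\prec1$, and let $T$ be either $(B^F)_{F\in\cF}$ or $(\one_{\{B^F>0\}})_{F\in\cF}$.
\begin{enumerate}
\item[(a)] Let $\Phi(t)=\log\sum_a\exp(b_a+\sum_Fg_F(a)t_F)$, where the sum over $a$ is finite and $|g_F(a)|\lesssim\epsilon w_F$. If $\Gamma$ is Gaussian with the mean and covariance of $T$, then $\E\Phi(T)=\E\Phi(\Gamma)+o(\epsilon^2J)$.
\item[(b)] In the buried case, if $\cF$ consists of plain motifs, then $\Var T_F\sim q^{|F|}$ and
\[
\sum_{F\ne F'}w_Fw_{F'}\Big(|\Cov(T_F,T_{F'})|+\one_{\{F\cap F'\ne\emptyset\}}\E[T_FT_{F'}]\Big)+\sum_Fw_F^2\,\E[T_F(T_F-1)]=o(J).
\]
\item[(c)] If $\cF$ consists of atoms and $T$ is the vector of indicators, then
\[
\sum_{F,F'}w_Fw_{F'}\Big|\Cov(T_F,T_{F'})-\sum_{G\supset F\cup F'}\E\Xi_G\Big|=o(J).
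\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the support of $B$. The product $B^S$ counts the ways to assign to each edge of $S$ a trace containing it. Grouping the edges by their traces gives
\begin{equation}\label{eq-moment}
\Pb(S\subset A)\le\E B^S=\sum_{\pi}\prod_{G\in\pi}\sum_{G'\supset G}\E\Xi_{G'}\le2^{|S|}\mu_S .
\end{equation}
Iterating Lemma~\ref{lem-overlap}(e) from $S=\{e\}$ shows that, for each fixed $t$, the $t$-th moment of $D_e=\sum_{F\in\cF:\,e\in F\subset A}w_F$ is $O(\omega(\cF)^t)$. Also $B_e$ is Poisson with mean at most $2r\prec1$. Hence there is $c>0$ such that, for every constant $C$ and a suitable constant $L$, the event
\[
\mathcal G=\{B_e\le L\text{ and }\epsilon D_e\le n^{-c}\text{ for all }e\}
\]
has probability at least $1-n^{-C}$. All sums below have $n^{O(1)}$ terms, the $T_F$ have bounded moments, and $J\ge n^{-O(1)}$. So by Cauchy--Schwarz, for large $C$ the contribution of $\mathcal G^c$ is negligible, and we omit it.

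For an edge set $S$, let $T^S$ be the vector $T$ computed after deleting all traces that meet $S$. On $\mathcal G$, if $|S|\le2k$ this changes $B$ at $O(1)$ pairs, so
\begin{equation}\label{eq-influence}
\epsilon\sum_Fw_F|T_F-T_F^S|\lesssim n^{-c}.
\end{equation}
Put $\overline T=T-\E T$ and $\Delta_{F,F'}=T_{F'}-T_{F'}^F\ge0$. The variable $T_F$ is independent of $T^F$, and the pair $(T_F,\Delta_{F,F'})$ is independent of $T^{F\cup F'}$. In particular,
\begin{equation}\label{eq-cov}
\Cov(T_F,T_{F'})=\E[\overline T_F\Delta_{F,F'}]=\E[T_F\Delta_{F,F'}]-\E T_F\,\E\Delta_{F,F'} .
\end{equation}
If $T_F\Delta_{F,F'}\ne0$, then $F\cup F'\subset A$ and some trace meets both $F$ and $F'$. Use its intersection with $F\cup F'$ as a first block, and cover the remaining edges by other traces. A union bound gives $\E[T_F\Delta_{F,F'}]\lesssim\chi_{F,F'}$. Likewise $\E\Delta_{F,F'}\lesssim\sum_{e\in F}\chi_{e,F'}$. Since $\sum_{F\ni e}w_F\mu_F\lesssim\sigma_e=rw_e$, Lemma~\ref{lem-overlap}(a) yields
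\begin{equation}\label{eq-second}
\sum_{F,F'}w_Fw_{F'}\,\E T_F\,\E\Delta_{F,F'}\lesssim rJ,\qquad \sum_{F,F'}w_Fw_{F'}\,\E\big[|\overline T_F|\Delta_{F,F'}\big]\lesssim J .
\end{equation}

(a) Take $\Gamma$ independent of $T$. Let $V_u=\E T+\sqrt u\,\overline T+\sqrt{1-u}\,(\Gamma-\E T)$ and $V_u^S=V_u-\sqrt u(T-T^S)$. By Gaussian integration by parts,
\begin{equation}\label{eq-interp}
2\frac{\mathrm d}{\mathrm du}\E\Phi(V_u)=\frac1{\sqrt u}\sum_F\E[\overline T_F\,\partial_F\Phi(V_u)]-\sum_{F,F'}\Cov(T_F,T_{F'})\,\E\partial_{FF'}\Phi(V_u).
\end{equation}
Since $\E[\overline T_F\,\partial_F\Phi(V_u^F)]=0$, the first term equals
\[
\sum_{F,F'}\E\Big[\overline T_F\Delta_{F,F'}\int_0^1\partial_{FF'}\Phi\big(yV_u+(1-y)V_u^F\big)\,\mathrm dy\Big].
\]
The derivatives of $\Phi$ are joint cumulants of the $g_F(a)$ under a probability measure on $a$. So its second derivatives are $O(\epsilon^2w_Fw_{F'})$, and its third derivatives are $O(\epsilon^3w_Fw_{F'}w_{F''})$. In both terms of \eqref{eq-interp}, move the argument of $\partial_{FF'}\Phi$ to $V_u^{F\cup F'}$. By \eqref{eq-influence} and \eqref{eq-second}, the total error is $O(n^{-c}\epsilon^2J)$. After this change the two terms are equal, by independence and \eqref{eq-cov}. Integrating over $u$ proves (a).

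(b) The sum over $F\ne F'$ is bounded using \eqref{eq-cov}, \eqref{eq-second} and Lemma~\ref{lem-overlap}(c). Note that $\E[T_FT_{F'}]\lesssim\mu_{F\cup F'}=\chi_{F,F'}$ when $F$ meets $F'$. For the diagonal, the equality in \eqref{eq-moment} gives $\E B^F\sim q^{|F|}$. Also $\Pb(B^F=1)\ge(1-O(r))q^{|F|}$, by considering one-edge traces. Hence $\E[B^F;B^F\ge2]=o(q^{|F|})$. Since $B^F$ is bounded on $\mathcal G$, the remaining claims follow.

(c) Put $y=\sum_{G\supset F\cup F'}\E\Xi_G\le2\chi_{F,F'}$. The union bound above gives $\E[T_F\Delta_{F,F'}]\le y+O(\chi_{F,F'}-\kappa_{F\cup F'})$. Conversely, $T_F\Delta_{F,F'}=1$ if some trace contains $F\cup F'$ and $T_{F'}^F=0$. These two events are independent, so $\E[T_F\Delta_{F,F'}]\ge(1-O(r))y$. Now apply \eqref{eq-cov}, \eqref{eq-second} and Lemma~\ref{lem-overlap}(a,b).
\end{proof}

We pass from means and covariances to information by three standard facts. For a prior $(\varpi_a)$ and statistics $(L_a)$ of some observation, put $\mathcal I(L)=\E[L_\theta-\log\sum_a\varpi_ae^{L_a}]$.
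\begin{enumerate}
\item[(F1)] $\mathcal I(L)$ is at most the mutual information, with equality if the $L_a$ are log-likelihood ratios against a fixed law. Indeed, the difference is the expected divergence from the posterior to the law proportional to $\varpi_ae^{L_a}$. For $Y$, the log-likelihood ratios are Gaussian, with means $\langle a,\theta\rangle-\frac12\langle a,a\rangle$ and covariances $\langle a,b\rangle$.
\item[(F2)] If two Gaussian vectors have means and covariances that differ entrywise by at most $D$, then their values of $\E\log\sum_a\exp(\cdot)$ differ by at most $2D$. This follows by Gaussian interpolation.
\item[(F3)] Let the observation consist of independent Poisson variables with means $c_i(1+y_i(\theta))$, where $|y_i|\le\bar y_i\le\frac12$. Its mutual information with $\theta$ differs by $O(\sum_ic_i\bar y_i^3)$ from that of the Gaussian channel with kernel $\sum_ic_iy_i(a)y_i(b)$. To see this, use \eqref{eq-interp} for the log-likelihood ratios, which are affine in the counts. Apply $\E[(N-\E N)f(N)]=\E N\cdot\E[f(N+1)-f(N)]$ to each count $N$, expand $\log(1+y)$, and use (F2).
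\end{enumerate}

\section{Proof of Proposition~\ref{prop-lower}}\label{sec-lower}

For $F\in\cL$ put $h_F(a)=\tau_Fa_F/(\tau_F+\phi_F)$. Define $g_F(a)$ recursively by $\sum_{F'\in\cL,\,F'\subset F}g_{F'}(a)=h_F(a)$, and set
\[
\ell_a(A)=\sum_{F\in\cL}g_F(a)\big(\one_{\{F\subset A\}}-\Pb_0(F\subset A)\big).
\]
The probabilities here can be computed by inclusion--exclusion over the subsets of $F$. We have $|h_F(a)|\le w_F\|a\|_\infty$. Also $g_F=h_F$ except possibly for large atoms in Region I, where $w_F\sim1$. Hence $|g_F(a)|\lesssim\epsilon w_F$ on $K\mathcal T$. By Lemma~\ref{lem-structure}(c), for every motif $G$,
\begin{equation}\label{eq-u}
u_G(a):=\sum_{F\in\Max(G)}h_F(a)=\sum_{F\in\cL,\,F\subset G}g_F(a).
\end{equation}
On $K\mathcal T$ we have $|u_G(a)|\le K\bar u_G$, where $\bar u_G=\epsilon\sum_{F\in\Max(G)}w_F$. By \eqref{eq-sums} and $w_F\kappa_F\le\sigma_F$,
\begin{equation}\label{eq-ubar}
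\bar u_G\lesssim\epsilon w\prec1,\qquad\sum_G\nu_G\bar u_G^2\lesssim\epsilon^2J,\qquad\sum_G\nh_G\bar u_G^2\lesssim w\epsilon^2J .
\end{equation}
The next lemma is where the degree condition in (A3) is used.

\begin{lemma}\label{lem-key}
In the visible case, uniformly over $F\in\cL$ and $a,b\in K\mathcal T$,
\[
\sum_{G:F\in\Max(G)}\nu_Gu_G(a)=\tau_Fa_F+o(\epsilon\sigma_F),\qquad \sum_G\nu_Gu_G(a)u_G(b)=\langle a,b\rangle+o(\epsilon^2J).
\]
\end{lemma}

\begin{proof}
In the first sum, the term $h_F(a)$ of $u_G(a)$ contributes $(\tau_F+q\one_{\{|F|=1\}})h_F(a)$. This equals $\tau_Fa_F$ for an edge, and $\tau_Fa_F+O(\epsilon\phi_F)$ for a large atom. The other terms $h_{F'}(a)$ come from motifs $G\supsetneq F$, whose total $\nu$-weight is $O(p\sigma_F)$. This suffices if $\alpha<1$.

If $\alpha=1$, then $F$ and $F'$ are distinct members of $\At(G)$, so $V=V(F)\cap V(F')$ has at most one element. The weights are invariant under permutations of $[n]\setminus V(F)$. Averaging over these permutations replaces $a_{F'}$ by $a_V+O(\epsilon/n)$, which is $o(\epsilon)$ by (A3). This proves the first identity. Multiply it by $h_F(b)$ and sum over $F$ to get the second.
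\end{proof}

We now prove \eqref{eq-mean}. Differentiating the Poisson means gives
\[
\Pb_\theta(F\subset A)-\Pb_0(F\subset A)=\int_0^1\sum_G\nh_G\theta_G\,\Pb_{t\theta}(F\subset A\cup G,\ F\not\subset A)\,\mathrm dt .
\]
The terms with $G\supset F$ contribute $\sigma_F\theta_F(1-O(r))$. By \eqref{eq-moment}, those with $G\cap F=R$, where $\emptyset\ne R\subsetneq F$, contribute $O(\epsilon\sigma_R\mu_{F\setminus R})$. So Lemma~\ref{lem-overlap}(d) shows that $\E_\theta\ell_a$ is within $o(\epsilon^2J)$ of
\[
\sum_{F\in\cL}g_F(a)\sigma_F\theta_F=\sum_G\nh_G\theta_Gu_G(a)=\sum_{F\in\cL}h_F(a)\tau_F\theta_F=\langle a,\theta\rangle ,
\]
where we used \eqref{eq-sums} and \eqref{eq-u}.

Next, for $R\subset F\in\cL$ we have $p^{|F\setminus R|}w_R=w_FJ_R/J_F\le wn^{o(1)}$. Hence $\epsilon\,\omega(\cL)\prec1$, and Lemma~\ref{lem-normal} applies with $\cF=\cL$. In the buried case, part (b) gives
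\[
\Cov_\theta(\ell_a,\ell_b)=\sum_{F\in\cL}h_F(a)h_F(b)\mu_F+o(\epsilon^2J)=\langle a,b\rangle+o(\epsilon^2J).
\]
In the visible case, part (c), \eqref{eq-u}, \eqref{eq-ubar} and Lemma~\ref{lem-key} give
\[
\Cov_\theta(\ell_a,\ell_b)=\sum_G(\nu_G+\nh_G\theta_G)u_G(a)u_G(b)+o(\epsilon^2J)=\langle a,b\rangle+o(\epsilon^2J).
\]
Now \eqref{eq-softmax} follows from Lemma~\ref{lem-normal}(a) and (F2). Finally, apply (F1) with $L_a=\ell_a-\frac12\langle a,a\rangle$. By \eqref{eq-mean} and \eqref{eq-softmax}, $I(\theta;A)\ge\mathcal I(L)=I(\theta;Y)+o(\epsilon^2J)$. \qed

\section{Proof of Proposition~\ref{prop-buried}}\label{sec-buried}

For plain $G$ put $\zeta_G(a)=\nh_G(\epsilon+a_G)\ge0$. Split $\Xi_G$ into independent Poisson variables with means
\[
q\one_{\{|G|=1\}}+\zeta_G(\theta)\qquad\text{and}\qquad(1-\epsilon)\nh_G .
\]
Let $B$ be the multigraph formed by the first variables. The second variables carry no information. The observation, with multiplicities, is a function of these, of $B$, and of the non-plain traces. The three parts are independent given $\theta$. Using $\KL(\Poi(y)\|\Poi(y'))\le(y-y')^2/y'$ and Lemma~\ref{lem-structure}(d), we get
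\[
I(\theta;A)-I(\theta;B)\le\epsilon^2\sum_{G\text{ not plain}}\nh_G\le\epsilon^2\sum_{F\text{ large atom}}\sigma_F=o(\epsilon^2J).
\]
It remains to show that $I(\theta;B)=I(\theta;Y)+o(\epsilon^2J)$. All motifs in the rest of this section are plain.

Put $z_F(a)=\zeta_F(a)/q^{|F|}$, so that $0\le z_F(a)\lesssim\epsilon w_F\prec1$. A \emph{copy} of $F$ in $B$ is a choice of one of the $B_e$ parallel edges for each $e\in F$. Give it weight $z_F(a)$. The likelihood ratio of $B$ under the signal $a$, against independent $\Poi(q)$ multiplicities, is
\begin{equation}\label{eq-LR}
e^{L_a}=e^{-\sum_F\zeta_F(a)}\sum_{(j_F)}\prod_F\frac{z_F(a)^{j_F}}{j_F!}\prod_e(B_e)_{\sum_{F\ni e}j_F},
\end{equation}
where $(\cdot)_j$ is a falling factorial. To obtain this, condition on the number $j_F$ of traces equal to $F$ that are not noise. The sum in \eqref{eq-LR} is the total weight of all families of pairwise disjoint copies.

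Select each copy of weight $z$ independently with probability $z/(1+z)$. Then this sum equals $\prod(1+z)$ times the probability that no two selected copies intersect. By the Harris inequality, that probability is at least
\[
\prod\Big(1-\frac{zz'}{(1+z)(1+z')}\Big)\ge\exp\Big(-\sum zz'\Big),
\]
where the product and the sum are over intersecting pairs of distinct copies. Therefore $L'_a-\mathcal R\le L_a\le L'_a$ for all $a\in\mathcal T$, where
\begin{align*}
L'_a&=\sum_F\big(B^F\log(1+z_F(a))-q^{|F|}z_F(a)\big),\\
\mathcal R&=C\epsilon^2\Big(\sum_{F\ne F',\,F\cap F'\ne\emptyset}w_Fw_{F'}B^FB^{F'}+\sum_Fw_F^2B^F(B^F-1)\Big).
\end{align*}
The remainder $\mathcal R$ does not depend on $a$. The family of plain motifs has $\omega\prec1$, so Lemma~\ref{lem-normal} applies to $B$. Part (b) gives $\E\mathcal R=o(\epsilon^2J)$, and hence $I(\theta;B)=\mathcal I(L')+o(\epsilon^2J)$.

We now compute the means and covariances of $L'$. Write $a^+$ for the vector $(a_\Psi+\epsilon)_\Psi$. For leading $F$ we have $(\nh_F)^2/q^{|F|}\sim\lambda_F$, and the sum of this quantity over non-leading $F$ is $o(J)$. Hence
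\begin{equation}\label{eq-kernel}
\sum_Fq^{|F|}z_F(a)z_F(b)=\langle a^+,b^+\rangle+o(\epsilon^2J).
\end{equation}
By Lemma~\ref{lem-normal}(b), $\Cov_\theta(L'_a,L'_b)=\langle a^+,b^+\rangle+o(\epsilon^2J)$. Expanding the equality in \eqref{eq-moment} gives
\[
\E_\theta B^F=q^{|F|}(1+z_F(\theta))+\sum_{G\supsetneq F}\zeta_G(\theta)+O\Big(\epsilon\sum_{\emptyset\ne R\subsetneq F}\sigma_R\mu_{F\setminus R}\Big).
\]
The middle term is $O(\epsilon p\sigma_F)$, and it vanishes if $F$ is a $d$-clique. After multiplication by $\epsilon w_F$ and summation over $F$, the last two terms are $o(\epsilon^2J)$, by \eqref{eq-P} and Lemma~\ref{lem-overlap}(d). Expanding the logarithm and using \eqref{eq-kernel}, we find
\[
\E_\theta L'_a=\langle a^+,\theta^+\rangle-\tfrac12\langle a^+,a^+\rangle+o(\epsilon^2J).
\]
These are the means and covariances of the log-likelihood ratios of \eqref{eq-Y} with signal $\theta^+$. A known shift does not change mutual information. So Lemma~\ref{lem-normal}(a), (F1) and (F2) give $\mathcal I(L')=I(\theta;Y)+o(\epsilon^2J)$. \qed

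\section{Proof of Proposition~\ref{prop-visible}}\label{sec-visible}

We need to show that weak dependence between Poisson counts is invisible once a little independent noise is added.

\begin{lemma}\label{lem-entropy}
Let $N=\sum_\cS X_\cS\one_\cS$, where $\cS$ ranges over the nonempty subsets of a finite set and the $X_\cS$ are independent Poisson variables. Suppose that $\E X_{\{i\}}\ge b_i>0$, and put $c_\cS=\sum_{\cS'\supset\cS}\E X_{\cS'}$ and $c_i=c_{\{i\}}$. Then the law $P$ of $N$ satisfies
\[
\KL\Big(P\,\Big\|\,\bigotimes_i\Poi(c_i)\Big)\le\sum_{|\cS|\ge2}\frac{|\cS|\,c_\cS^2}{\prod_{j\in\cS}b_j} .
\]
\end{lemma}

\begin{proof}
Let $Q=\bigotimes_i\Poi(c_i)$. Wu's inequality \cite{Wu00} states that for $f>0$ with $\E_Qf=1$, and $f_i=f(\cdot+\one_{\{i\}})$,
\[
\E_Q[f\log f]\le\sum_ic_i\,\E_Q\big[f_i\log(f_i/f)-f_i+f\big].
\]
For $f=P/Q$ the right side is $\sum_ic_i\KL(P^i\|P)$, where $P^i(y)=(y_i+1)P(y+\one_{\{i\}})/c_i$. By the size-bias identity for Poisson variables, $P^i$ is the law of $N+\one_{\cS\setminus\{i\}}$, where $\cS\ni i$ is drawn independently with probability $\E X_\cS/c_i$.

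The vector $N$ is the sum of $N^0\sim\bigotimes_j\Poi(b_j)$ and an independent vector. By data processing, $\KL(P^i\|P)$ is at most the $\chi^2$-divergence of $N^0+\one_{\cS\setminus\{i\}}$ from $N^0$. Given $\cS$, the corresponding density is $\prod_{j\in\cS\setminus\{i\}}N_j^0/b_j$. So, with an independent copy $\cS'$ of $\cS$, this divergence equals
\[
\E\prod_{j\in(\cS\cap\cS')\setminus\{i\}}\Big(1+\frac1{b_j}\Big)-1=\sum_{\cS\ni i,\,|\cS|\ge2}\frac{(c_\cS/c_i)^2}{\prod_{j\in\cS\setminus\{i\}}b_j} .
\]
Multiply by $c_i$, use $c_i\ge b_i$, and sum over $i$.
\end{proof}

We turn to the proposition. Suppose first that $p=1$ and we are in Region I. Then $\epsilon\prec1$, and $\lambda_F\sim s$ for $d$-cliques while $\lambda_F=0$ otherwise. So the claim follows from $I(\theta;A)\le I(\theta;\mathcal H)$ and (F3). In all other cases,
\begin{equation}\label{eq-nondeg}
\nu_F\gtrsim\kappa_F\sim\mu_F\quad\text{for every atom }F .
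\end{equation}
This is clear if $p\le1-\Omega(1)$. If $p=1$, we are in Region III, the atoms are the edges, and (A2) gives $\rho\prec q$.

Fix a constant $0<\gamma<\frac1{10}$. Put $\gamma_G=\gamma\nu_G$ for atoms and $\gamma_G=0$ otherwise, and let
\[
\zeta_G(a)=\nh_G(\epsilon+a_G)+\nu_G(\bar u_G-u_G(a)),\qquad \nu'_G=\nu_G-\gamma_G-\epsilon\nh_G-\nu_G\bar u_G .
\]
Then $\zeta_G\ge0$ on $\mathcal T$, and $\nu'_G\ge\nu_G/3$ for large $n$. Since $\nu_ew_e\le\sigma_e$,
\begin{equation}\label{eq-zeta}
\sum_{G\supset F}\zeta_G(a)\lesssim\epsilon\sigma_F\quad\text{for every motif }F .
\end{equation}
Split $\Xi_G=\Xi'_G+\Xi''_G$ into independent Poisson variables with means
\[
\nu'_G+\nu_Gu_G(\theta)\qquad\text{and}\qquad\gamma_G+\zeta_G(\theta).
\]
We reveal $\Xi'$. From $\Xi''$ we reveal only the atom counts $N_F=\sum_{G:F\in\At(G)}\Xi''_G$. Together these determine the observation with its multiplicities. They are independent given $\theta$, so
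\begin{equation}\label{eq-split}
I(\theta;A)\le I(\theta;\Xi')+I(\theta;N).
\end{equation}

For the first term, omit the motifs with $\nu_G=0$. By (F3) and \eqref{eq-ubar}, up to $o(\epsilon^2J)$ we may replace $\Xi'$ by the Gaussian channel with kernel $\sum_G(\nu_G^2/\nu'_G)u_G(a)u_G(b)$. Replacing $\nu_G^2/\nu'_G$ by $\nu_G$ changes this kernel by at most
\[
3\sum_G(\nu_G-\nu'_G)\bar u_G^2\lesssim(\gamma+\epsilon w)\epsilon^2J .
\]
Lemma~\ref{lem-key} and (F2) now give
\begin{equation}\label{eq-revealed}
I(\theta;\Xi')=I(\theta;Y)+(O(\gamma)+o(1))\epsilon^2J .
\end{equation}

For the second term, let $P_\theta$ be the law of $N$, and let $Q_\theta$ be the product Poisson law with the same means. The function $\log(Q_\theta/Q_0)$ is affine, so
\[
I(\theta;N)\le\E\KL(P_\theta\|Q_0)=\E\KL(P_\theta\|Q_\theta)+\E\KL(Q_\theta\|Q_0).
\]
Apply Lemma~\ref{lem-entropy} to the set of atoms, with $b_F=\gamma\nu_F$. Suppose that $|\cS|\ge2$ and $c_\cS>0$. Then $\cS$ is a subfamily of some $\At(G')$. By Lemma~\ref{lem-structure}(a), $\cS=\At(G)$ for $G=\bigcup\cS$, and $G$ is not an atom. Moreover $c_\cS\lesssim\epsilon\sigma_G$ by \eqref{eq-zeta}, and $\prod_{F\in\cS}b_F\gtrsim\gamma^k\mu_G$ by \eqref{eq-nondeg}. Since non-atoms are not leading,
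\[
\KL(P_\theta\|Q_\theta)\lesssim\gamma^{-k}\epsilon^2\sum_{G\text{ not an atom}}\sigma_Gw_G=o(\epsilon^2J).
\]
Finally, $\KL(Q_\theta\|Q_0)\le\sum_{F\text{ atom}}D_F^2/(\gamma\nu_F)$, where
\[
D_F=\E_\theta N_F-\E_0N_F=\sum_{G:F\in\At(G)}\big(\nh_G\theta_G-\nu_Gu_G(\theta)\big).
\]
By \eqref{eq-zeta}, $D_F=O(\epsilon\sigma_F)$, so the non-leading atoms contribute $o(\epsilon^2J)$. Let $F$ be leading. If $\alpha=1$, the conditions $F\in\At(G)$ and $F\in\Max(G)$ are equivalent. If $\alpha<1$, they differ only for $G\supsetneq F$, and such terms contribute $O(\epsilon p\sigma_F)$. In both cases \eqref{eq-sums} and Lemma~\ref{lem-key} give $D_F=o(\epsilon\sigma_F)$.

Thus $I(\theta;N)=o(\epsilon^2J)$ for each fixed $\gamma$. Combine this with \eqref{eq-split} and \eqref{eq-revealed}, and let $\gamma\to0$. \qed

\section{Proof of Theorem~\ref{thm-community}}\label{sec-community}

We condition on $x\in\mathcal X=\{|\sum_ix_i|\le n^{2/3}\}$. The complement has probability at most $2e^{-n^{1/3}/2}$, so every mutual information changes by $o(1)$. For $x\in\mathcal X$, averaging a monomial in \eqref{eq-block} over one of its indices gives $O(n^{-1/3})$. Hence $\theta(x)$ satisfies (A3), and
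\[
\theta_F(x)=\sum_{V\subset V(F),\,|V|\ge2}\vartheta_{|V|}\prod_{i\in V}x_i+o(\epsilon).
\]
For the same reason, monomials with different index sets are asymptotically orthogonal when summed over $F$. By \eqref{eq-eta}, uniformly over $x,y\in\mathcal X$,
\begin{equation}\label{eq-xi}
\langle\theta(x),\theta(y)\rangle=n\,\xi(\mathsf R(x,y))+o(n).
\end{equation}

We first prove Item (1). By Theorem~\ref{thm-main} and (F2), it suffices to treat a Gaussian channel with kernel $n\xi(\mathsf R)$ and uniform labels. Write $\xi(t)=\sum_j\xi_jt^j$. We use \cite[Theorem~1.1]{CMX22}, in the following form. Consider a Gaussian tensor observation of a matrix $X$ with $n$ i.i.d.\ rows and entries in $[-1,1]$, whose kernel is $n\mathsf H(X^{\mathsf T}X'/n)$. Then $\frac1n$ times its divergence from pure noise converges to
\[
\sup_{M\succeq0}\inf_{h\succeq0}\big\{\psi_0(h)-\tr(Mh)+\tfrac12\mathsf H(M)\big\},
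\]
where $\psi_0(h)$ is the divergence from pure noise of one row observed as $X_i\sqrt{2h}+Z_i$.

Take rows $(x_i,1)$ and the order-$d$ tensors $\sqrt{\xi_j}\,x^{\otimes j}\otimes\one^{\otimes(d-j)}$. Then $\mathsf H(M)=\sum_j\xi_jM_{11}^jM_{22}^{d-j}$ and $\psi_0(h)=\psi(2h_{11})+h_{22}$. Restricting to diagonal $h$ forces $M_{11},M_{22}\le1$ and bounds the value by $\frac12\sup_{[0,1]}(\xi-\psi^*)$. The matrices $M=\operatorname{diag}(t,1)$ give the reverse bound. The divergence equals $\frac n2\xi(1)$ minus the mutual information, so Item (1) follows.

Next we record the properties of $\psi^*$ that we need. It is standard that $\psi$ is convex and $2\psi'(\gamma)=\E\tanh(\gamma+\sqrt\gamma Z)$. Since $\tanh(\gamma+y)+\tanh(\gamma-y)\le2\tanh\gamma$ for $\gamma\ge0$, we get $2\psi(\gamma)\le\log\cosh\gamma$. Also $2\psi(\gamma)\sim\gamma^2/2$ at zero, and $\gamma-2\psi(\gamma)$ increases to $2\log2$. Hence
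\begin{equation}\label{eq-psi}
\psi^*(t)\ge\tfrac{t^2}2+\tfrac{t^4}{12},\qquad\psi^*(t)\sim\tfrac{t^2}2\ \text{ as }t\to0,\qquad\psi^*(1)=2\log2 .
\end{equation}
In the symmetric HSBM, $\xi/\xi''(0)$ is a convex combination of the polynomials $\frac1{v(v-1)}\sum_{j\ge2\text{ even}}\binom vjt^j$, over the vertex counts $v$ of leading motifs. For $v\le4$ these are at most $\frac{t^2}2+\frac{t^4}{12}$. For $v\ge7$ their value at $1$ is at least $\frac32>2\log2$. This proves Item (4).

For Item (2), suppose that $\Upsilon<1$. Add the side information $Y'_{ij}=\sqrt{y/n}\,x_ix_j+Z'_{ij}$ for $i<j$, where $y=1-\Upsilon$ and the noise is independent standard normal. The pair $(Y,Y')$ has kernel $n(\xi(\mathsf R)+y\mathsf R^2/2)+o(n)$, and $\xi(t)+yt^2/2\le\psi^*(t)$ by \eqref{eq-psi}. Apply Theorem~\ref{thm-main} conditionally on $Y'$, and then the formula above. This gives $I(x;A,Y')=\frac n2(\xi(1)+\frac y2)+o(n)$, whereas $I(x;A)=\frac n2\xi(1)+o(n)$. By the capacity bound for the Gaussian channel,
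\[
\frac{ny}4+o(n)=I(x;Y'\mid A)\le\frac y{2n}\sum_{i<j}\Big(1-\E\big[\E[x_ix_j\mid A]^2\big]\Big).
\]
Hence $\E[\mathsf R(\widehat x,x)^2]\le n^{-2}\sum_{i,j}\E|\E[x_ix_j\mid A]|=o(1)$ for every estimator.

Now suppose that $\Upsilon>1$. Choose $\widehat x=y\in\mathcal X$ with probability proportional to $\exp(\ell_{\theta(y)}(A))$. Write $f_x(y)=\E_{\theta(x)}\ell_{\theta(y)}$, which equals $n\xi(\mathsf R(x,y))+o(n)$. By Jensen's inequality,
\[
\E[f_x(\widehat x)\mid x,A]\ge\log\frac1{|\mathcal X|}\sum_ye^{\ell_{\theta(y)}}-\log\frac1{|\mathcal X|}\sum_ye^{\ell_{\theta(y)}-f_x(y)} .
\]
By Proposition~\ref{prop-lower} and \eqref{eq-xi}, the first logarithm has expectation $n\xi(1)-I(x;Y)+o(n)$. By \eqref{eq-softmax} and Jensen's inequality, the second has expectation at most $\frac n2\xi(1)+o(n)$. Thus $\E\xi(\mathsf R(\widehat x,x))\ge\frac12\sup(\xi-\psi^*)-o(1)$, and the supremum is positive. Since $\xi(t)\le\xi(1)t^2$ on $[-1,1]$, this is weak recovery.

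Finally we prove Item (3). Put $\lambda_*=\xi''(0)>1$. Let $\mathcal E$ be the set of positive semidefinite matrices with unit diagonal, and let $\SDP(M)=\max_{X\in\mathcal E}\tr(MX)$. Let $W$ be a GOE matrix with off-diagonal variance $1/n$. We use two results of Montanari and Sen \cite[Theorems~4 and~5]{MS16}:
\begin{enumerate}
\item[(i)] For symmetric $M$, the maximum of $\tr(MX)$ over $X\in\mathcal E$ of rank at most $l$ is at least $(1-c_l)\SDP(M)-c_l\SDP(-M)$, where $0<c_l=O(1/l)$.
\item[(ii)] There is $c_*>0$ such that $\SDP(\sqrt{\lambda_*}\,\one\one^{\mathsf T}/n+W)\ge(2+c_*)n$ with probability $1-o(1)$.
\end{enumerate}

Let $\Pi=I-\one\one^{\mathsf T}/n$. For a symmetric matrix $X$, put $\widetilde X=\Pi X\Pi$ and $a(X)_\Psi=\vartheta_2\sum_{\{i,j\}\subset\Psi}\widetilde X_{ij}$. By linearity there is a symmetric matrix $Q=Q(A)$, computable in polynomial time, with $\tr(QX)=\ell_{a(X)}(A)$. The algorithm finds $X^*\in\mathcal E$ with $\tr(QX^*)\ge\SDP(Q)-1$, and outputs the signs of a centered Gaussian vector with covariance $X^*$.

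Fix $x\in\mathcal X$; all expectations below are conditional on $x$. The rows of $\widetilde X$ sum to zero. So for $X,X'$ with entries in $[-1,1]$, the computation behind \eqref{eq-xi} shows that $a(X)\in K\mathcal T$ for a constant $K$, and that
\begin{equation}\label{eq-sdp}
\langle a(X),a(X')\rangle=\tfrac{\lambda_*}{2n}\tr(\widetilde X\widetilde X')+o(n),\qquad\langle a(X),\theta(x)\rangle=\tfrac{\lambda_*}{2n}x^{\mathsf T}\widetilde Xx+o(n).
\end{equation}
The main terms are the covariances and means of $\tr(Q'X)$, where
\[
Q'=\tfrac{\sqrt{\lambda_*}}2\,\Pi M_x\Pi,\qquad M_x=\sqrt{\lambda_*}\,xx^{\mathsf T}/n+W .
\]
A maximum of $e^{Cn}$ numbers $t_i$ is within $Cn/L$ of $\frac1L\log\sum_ie^{Lt_i}$. Apply Proposition~\ref{prop-lower} and (F2) for each constant $L$. It follows that, over any family of $e^{O(n)}$ such matrices $X$, the expected maxima of $\tr(QX)$ and $\tr(Q'X)$ differ by $o(n)$. The same holds for $Q-\E Q$ and $Q'-\E Q'$. Taking $X=\frac12(yz^{\mathsf T}+zy^{\mathsf T})$ with $y,z\in\{\pm1\}^n$ shows that all four matrices have expected $\infty\to1$ norm $O(n)$.

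Grothendieck's inequality states that $|\sum M_{ij}\,y_i\cdot z_j|\le2\|M\|_{\infty\to1}$ for vectors $y_i,z_j$ of length at most one. Combine it with (i), and round the vectors of a rank-$l$ solution to a finite net of the sphere. For every constant $\varepsilon>0$, this gives a fixed family of $e^{O(n)}$ elements of $\mathcal E$ on which the maximum of $\tr(MX)$ is at least $\SDP(M)-\varepsilon\|M\|_{\infty\to1}$, for all symmetric $M$. Therefore
\[
\E\SDP(Q)=\E\SDP(Q')+o(n),\qquad\E\SDP(Q-\E Q)\le\tfrac{\sqrt{\lambda_*}}2n\,\E\|W\|+o(n)=\sqrt{\lambda_*}\,n+o(n).
\]

To bound $\E\SDP(Q')$ from below, choose an optimizer of $\SDP(M_{\one})$ with exchangeable law, and conjugate it by $\operatorname{diag}(x)$. This gives an optimizer $X$ of $\SDP(M_x)$ with $\E[\one^{\mathsf T}X\one]\le2n+(\sum_ix_i)^2=o(n^2)$. The nuclear norm of $X-\widetilde X$ is at most $2(\one^{\mathsf T}X\one)^{1/2}$, and $\E\|M_x\|^2=O(1)$. By (ii), $\E\SDP(Q')\ge\frac{\sqrt{\lambda_*}}2(2+c_*)n-o(n)$. Consequently
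\[
\E\tr\big((\E Q)X^*\big)\ge\E\SDP(Q)-\E\SDP(Q-\E Q)-1\ge\tfrac{\sqrt{\lambda_*}}2c_*n-o(n).
\]
By \eqref{eq-mean}, \eqref{eq-sdp} and $\|\Pi x-x\|_\infty=o(1)$, this says that $\E[x^{\mathsf T}X^*x]\ge(c_*/\sqrt{\lambda_*}-o(1))n^2$. The Gaussian rounding satisfies $\E[\widehat x\widehat x^{\mathsf T}\mid X^*]=\frac2\pi\arcsin[X^*]$, where the arcsine is taken entrywise. By the Schur product theorem, this matrix dominates $\frac2\pi X^*$. Hence $\liminf_n\E[\mathsf R(\widehat x,x)^2]>0$. \qed

\end{document}
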